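# LABEL NOISE CAN SLOW LAYERWISE FENCHEL-YOUNG TRAINING TO AN ITERATED-LOGARITHM RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifted methods train a neural network by treating its activations as variables. The recent algorithm LIFTY does so with one closed-form step per block. Its convergence theory assumes that the iterates are bounded and satisfy a summability condition. We determine its behavior without these hypotheses on bias-free leaky-ReLU networks of width one and depth $L\ge5$. The setting is unregularized least squares on nonnegative data with whitened inputs, a small constant full-batch step, and any initialization in an explicit open set. Without label noise, both hypotheses hold and convergence is geometric. With any amount of noise, both fail on every run, yet the loss still tends to its minimum. After $k$ iterations, the excess loss is then either bounded by a negative power of $k$, or equal to $(\log\cdots\log k)^{-\rho+o(1)}$ with $m$ nested logarithms, where $\rho>0$ and $1\le m\le L-4$. Each such $m$ occurs on an open set of initializations, whatever the penalty parameters. Gradient flow converges exponentially on the same problems.

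## 1 INTRODUCTION

Training by backpropagation sends an exact derivative through every layer. Lifted training replaces this derivative by local corrections to the activations. Anonymous (2027) derive such corrections from Fenchel-Young gaps and obtain LIFTY. Each of its iterations consists of a forward pass, one backward sweep over the activations, and one step on the weights. They prove that its limit points are stationary for the original loss, even though the penalty parameters stay fixed.

This guarantee has no rate, and its hypotheses concern the trajectory. In particular, the iterates must be bounded, and the increases of the lifted objective caused by the forward passes must be summable. It is natural to hope that these hypotheses could be removed and a polynomial rate added.

We show that the two improvements are incompatible. The reason is a feedback between two of LIFTY's updates. Its weight step multiplies the error by a corrected input that already contains the error, so a residual that cannot be fitted keeps enlarging the upper weights. Its activation step divides by the squared norms of those weights. Starting from the top hidden layer, the squared weights can therefore grow like $k$, $\log k$, $\log\log k$, and so on. The first layer is left with an effective step of order $1/(k\log k\log\log k\cdots)$.

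We make this exact for the width-one networks, data and initializations of Section 3, with a small constant step.

- **A monotone imbalance between layers.** We find $L-1$ explicit quantities that never increase along the discrete iteration. They bound each squared hidden weight by a logarithm of the next one.
- **A classification of the runs.** The trajectory hypotheses hold exactly when the labels can be interpolated. Otherwise, we identify the growth of every layer and the resulting decay of the loss.
- **A lower bound that is sharp for this family.** Every number of nested logarithms from $1$ to $L-4$ occurs on an open set, and no larger number occurs. Three samples and arbitrarily little noise suffice.

Table 1 summarizes the results. Proofs are in Appendix A.

Table 1: Behavior in the setting of Section 3.

| Method and labels | Weights | Excess loss |
|---|---|---|
| Gradient flow, with or without noise | bounded | exponential decay |
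| LIFTY, no noise | bounded | geometric decay |
| LIFTY, any positive noise | unbounded | polynomial, or a power of an iterated logarithm |

**Notations.** Let $\ell_0(k)=k$ and $\ell_{m+1}(k)=\log\ell_m(k)$. The value of a quantity $g$ after one iteration is $g^+$, and $\Delta g=g^+-g$. For activations, $X_l$ is the forward value and $X_l^+$ the corrected one. The letters $c,C$ denote positive constants independent of $k$. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$. Vector inequalities are entrywise.

## 2 RELATED WORK ON THE DYNAMICS OF LIFTED TRAINING

Lifted training goes back to Carreira-Perpiñán & Wang (2014). The biconvex penalties used here were developed by Gu et al. (2020), Li et al. (2020) and Wang & Benning (2023). Zeng et al. (2019) prove convergence of block coordinate descent to critical points of split objectives. The closest work is Anonymous (2027), whose algorithm we analyze.

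Two parts of our mechanism have counterparts in predictive coding. Innocenti et al. (2024) show that the equilibrated energy of a linear network is a squared error divided by a factor that grows with the upper weights. Goemaere et al. (2026) show that error signals decay exponentially with depth during inference at fixed weights. Here the attenuation is produced by training itself, and it becomes unbounded at fixed depth.

For gradient descent, Shamir (2019) uses width-one linear networks to prove a lower bound exponential in the depth. His accompanying upper bound is still logarithmic in the inverse accuracy. Xu & Du (2023) show that overparameterization can turn an exponential rate into a polynomial one. We know of no published iterated-logarithm law for the loss of a lifted method.

Our main tool is modeled on the conservation of differences of squared layer norms under gradient flow (Arora et al., 2018; Du et al., 2018). Kunin et al. (2021) study how modified dynamics break such laws.

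## 3 LIFTY ON LEAKY-RELU CHAINS

Fix $L\ge5$, a slope $a\in(0,1)$ and penalties $\mu_1,\dots,\mu_{L-1}>0$. Let $\sigma(t)=\max(t,at)$, which is one of the activations covered by Anonymous (2027). For $W_1\in\mathbb R^{1\times d}$ and scalars $W_2,\dots,W_L$, the loss is

$$\mathcal L(W)=\tfrac12\|\hat y-y\|^2,\qquad \hat y=W_L\sigma\big(W_{L-1}\cdots\sigma(W_1X)\big).$$

The lifted objective is

$$\mathcal F=\tfrac12\|W_LX_L-y\|^2+\sum_{l<L}\mu_lB_\Psi(W_lX_l,X_{l+1}),$$

where $B_\Psi\ge0$ is the Fenchel-Young gap of $\sigma$, summed over entries. If $t,t'$ lie in a closed half-line on which $\sigma$ has slope $a'$, their gap is $(t'-\sigma(t))^2/(2a')$.

An iteration of full-batch, unregularized LIFTY with step $\gamma$ first computes $X_1=X$ and $X_{l+1}=\sigma(W_lX_l)$ for $l<L$. It then sets

$$X_L^+=\sigma\Big(W_{L-1}X_{L-1}+\frac{W_L}{\mu_{L-1}}(y-W_LX_L)\Big),\tag{1}$$

$$X_l^+=\sigma\Big(W_{l-1}X_{l-1}+\frac{\mu_lW_l}{\mu_{l-1}+\mu_lW_l^2}(X_{l+1}^+-X_{l+1})\Big),\quad l=L-1,\dots,2,\tag{2}$$

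$$W_l^+=W_l+\gamma\big(X_{l+1}^+-\sigma(W_lX_l^+)\big)(X_l^+)^\top,\quad l=1,\dots,L.\tag{3}$$

Here $X_1^+=X$ and $X_{L+1}^+=y$, and $\sigma$ is omitted from equation 3 when $l=L$. These are equations 34, 15 and 20 of Anonymous (2027). In this setting, their Theorems 1 and 2 assume the following.

- **(H1)** The iterates are bounded.
- **(H2)** $\mathcal L(W^{(k)})\le\mathcal F(W^{(k)},X^{(k)})+\varepsilon_k$ for a summable sequence $\varepsilon_k\ge0$, where $X^{(k)}$ denotes the latest corrected activations.
- **(H3)** $\sup_k(W_L^{(k)})^2<\mu_{L-1}$.
- **(H4)** $\gamma\sup_{k,l}\|X_l^{(k)}\|_F^2<2$.

We assume none of these. Our conditions concern only the data, the starting point and the step.

**Assumption 1 (Data).** The inputs $X\in\mathbb R^{d\times n}$, with $d\ge2$, and the labels $y\in\mathbb R^{1\times n}$ are nonnegative. Moreover $XX^\top=I_d$, and $\bar y:=yX^\top$ has norm one.

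The *noise level* is $\nu=\|y-\bar yX\|^2$. Each column of $X$ is a nonnegative multiple of a basis vector. By positive homogeneity, $\hat y$ always lies in the row space of $X$, so $\min\mathcal L=\nu/2$. We write $\mathcal E_k=\mathcal L(W^{(k)})-\nu/2$ for the excess loss. An example with $\nu=2\zeta^2$ is

$$X=\begin{pmatrix}1&0&0\\0&2^{-1/2}&2^{-1/2}\end{pmatrix},\qquad y=\big(2^{-1/2},\ \tfrac12+\zeta,\ \tfrac12-\zeta\big),\qquad|\zeta|\le\tfrac12.$$

**Definition 1 (Admissible initialization).** Suppose all weights are nonzero and the entries of $W_1$ have a common sign $\chi_2$. Put $\chi_{l+1}=\chi_l\operatorname{sign}W_l$ for $2\le l\le L$. The initialization is *admissible* if $\chi_L=1$, $0<W_L<\sqrt{\mu_{L-1}}$, and no two consecutive signs among $\chi_2,\dots,\chi_L$ are both positive.

This set is open. For even $L$, it contains all weights with $W_1>0$, $W_2,\dots,W_{L-1}<0$ and $0<W_L<\sqrt{\mu_{L-1}}$.

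We now remove the signs. Let $a_l=1$ if $\chi_l=1$, and $a_l=a$ otherwise. Define

$$v=a_2\chi_2W_1,\qquad w_1=\|v\|,\qquad w_l=a_{l+1}\chi_l\chi_{l+1}W_l\quad(l\ge2),$$

$$u_l=w_l^2,\qquad Q_l=\prod_{i=l}^Lw_i.$$

The fit is described by the norm $p$ of the output and the alignment $s$ of the first layer:

$$p=Q_1,\qquad s=\langle v,\bar y\rangle/w_1,\qquad D=1-s^2,\qquad z=p-s.$$

While $v>0$ and all $w_l>0$, the output is $\hat y=Q_2vX$. The residual $r=y-\hat y$ then satisfies

$$R:=\|r\|^2=\nu+D+z^2,\qquad \langle r,\hat y\rangle=-pz,\qquad \mathcal E=\tfrac12(D+z^2).\tag{4}$$

The damping factors of the backward sweep are $\tau_L=1/\mu_{L-1}$ and, for $2\le l<L$,

$$\tau_l=\frac{\lambda_l}{b_l+u_l},\qquad\lambda_l=a_la_{l+1}\le a,\qquad b_l=\frac{a_{l+1}^2\mu_{l-1}}{\mu_l}.$$

Admissibility gives $\lambda_{L-1}=a$. For $l\ge2$, set

$$\theta_l=\tau_lu_l,\qquad T_l=\prod_{i=l}^L\tau_i,\qquad\Theta_l=\prod_{i=l}^L\theta_i=T_lQ_l^2.$$

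Empty products equal one, and $\theta_1=\Theta_1=0$. Note that $\theta_l\le a$ for $l<L$.

**Lemma 1 (Reduced dynamics).** Suppose $v>0$, all $w_l>0$, and $\theta_L<1$. For $1\le l\le L$, put

$$F_l=\Theta_lR-pz,\qquad \omega_l=\gamma a_{l+1}(1-\theta_l)\frac{T_{l+1}}{u_l}=\gamma a_{l+1}(1-\theta_l)\frac{\Theta_{l+1}}{Q_l^2}.$$

Under Assumption 1, one iteration of LIFTY gives

$$w_l^+=w_l(1+\omega_lF_l)\quad(2\le l\le L),\qquad v^+=(1-\omega_1p^2)v+\omega_1pw_1\bar y.\tag{5}$$

**Remark 1.** The term $-pz$ also drives gradient descent. The term $\Theta_lR$ comes from the corrected input on the right of equation 3. It is the only place where the noise enters equation 5.

## 4 A MONOTONE IMBALANCE BETWEEN LAYERS

The weights will diverge, so we control their products instead. Assumption 1 is in force throughout.

**Definition 2 (Regular state).** For $M\ge1$, a state is *$M$-regular* if it satisfies the hypotheses of Lemma 1, $p\le M$, $s\ge1/M$, and $Q_l\ge1/M$ for all $l$.

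**Lemma 2 (One step).** There is $\gamma_0(M)\in(0,1]$ such that, for $\gamma\le\gamma_0(M)$, a step from an $M$-regular state has the following properties. The constants are independent of $\gamma$ and of the state.

1. We have $v^+>0$, $w_l^+>0$ and $\theta_L^+<1$. Moreover $w_l^+/w_l=1+O(\gamma)$, $p^+/p\in[\frac12,2]$ and $\gamma\|X_l^+\|_F^2\le1$.
2. We have $D-D^+\asymp\omega_1D$, so $s^+\ge s$. No $w_l$ decreases if $z\le0$, and no $w_l$ increases if $F_L\le0$.
3. With $\Omega=\sum_{l=1}^L\omega_l$ and $J=\omega_1D+(\nu+D)\sum_{l=2}^L\omega_l\Theta_l$,
$$|z^+|\le(1-c\Omega)|z|+CJ.\tag{6}$$

Viewing $\tau_l$ and $\theta_l$ as functions of $u_l$, define

$$U_l(u)=\int_0^u\frac{dt}{a_{l+1}(1-\theta_l(t))},\qquad V_l(u)=\int_0^u\frac{\tau_l(t)\,dt}{a_{l+1}(1-\theta_l(t))}.$$

For $l<L$, we have $u\le U_l(u)\le Cu$. For $2\le l<L$, the function $V_l$ is a positive multiple of $\log(1+(1-\lambda_l)u/b_l)$. Finally, $V_L(u_L)=-\log(1-\theta_L)$.

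**Proposition 1 (Monotone imbalance).** Let $I_l=U_{l-1}(u_{l-1})-V_l(u_l)$ for $2\le l\le L$. After decreasing $\gamma_0(M)$ if necessary, every step covered by Lemma 2 satisfies

$$-C\gamma T_lR\le\Delta I_l\le-c\gamma T_l\Theta_lR.\tag{7}$$

Thus $u_{l-1}\le C+C\log(1+u_l)$ for $l<L$ along a regular run. A layer can only be large if all hidden layers above it are larger. This is enough to keep the run regular.

**Proposition 2 (Regularity).** For every admissible initialization there is $M$ such that, for all $\gamma\le\gamma_0(M)$, every iterate is $M$-regular.

## 5 CONVERGENCE RATES

In the first two theorems, Assumption 1 holds, the initialization is admissible, and $\gamma$ is below the initialization-dependent threshold of Proposition 2. Then (H4) holds, and $W_L^2<\mu_{L-1}$ at every iteration.

**Theorem 1 (No noise).** *If $\nu=0$, then (H1)–(H4) hold, and the weights converge geometrically to a global minimizer.*

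Any positive noise level changes this behavior.

**Theorem 2 (Classification under noise).** *If $\nu>0$, the following statements hold.*

1. *Each of (H1), (H2) and (H3) fails. More precisely,*
$$W_{L-1}^2\sim\frac{2\gamma a(1-a)\nu}{\mu_{L-1}}\,k,\qquad W_L^2\to\mu_{L-1},$$
*and the inequality in (H2) forces $\liminf\varepsilon_k\ge a(2-a)\nu/2$.*
2. *There is $j\in\{1,\dots,L-2\}$ such that $W_j\to0$, the layers below $j$ stay bounded, and*
$$W_l^2\sim\kappa_l\,\ell_{L-1-l}(k)\qquad(j<l<L)$$
*for some constants $\kappa_l>0$.*
3. *Suppose that $2\le j\le L-3$, that $W_1\not\to0$, and that $W_1^{(0)}$ is not parallel to $\bar y$. Then, for some $\rho>0$,*
$$\mathcal E_k=\ell_m(k)^{-\rho+o(1)},\qquad m=L-2-j.\tag{8}$$
*In every other case, $\mathcal E_k=O(k^{-\rho})$ for some $\rho>0$. In all cases, $\limsup k^2\mathcal E_k>0$.*

It remains to see which indices $j$ occur. For $2\le j\le L-3$, let $W[j,t]$ be obtained from $W$ by dividing $W_j$ by $t$ and multiplying $W_{L-1}$ by $t$. This leaves the function computed by the network unchanged.

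**Theorem 3 (Every level occurs).** *Let Assumption 1 hold with $\nu>0$. Let $W$ be admissible, with $W_1$ not parallel to $\bar y$, and let $1\le m\le L-4$. There are $t_0,\gamma_1>0$ such that, for all $t\ge t_0$ and $\gamma\le\gamma_1$, the run started at $W[L-2-m,t]$ satisfies equation 8 with this $m$. The same $t_0,\gamma_1$ work on a neighborhood of $W$.*

The lower bound carries over to the stationarity measure of the original problem.

**Corollary 1.** *Under Assumption 1 with $\nu>0$, there is a nonempty open set of initializations with the following property. For all sufficiently small $\gamma$, each run started in it satisfies*

$$\min_{i\le k}\|\nabla\mathcal L(W^{(i)})\|\ge\ell_{L-4}(k)^{-\rho}$$

*for some $\rho>0$ and all large $k$.*

Depth five therefore rules out every polynomial rate, and depth six rules out every power of $\log k$. These problems are nevertheless easy for backpropagation, as the usual balancedness argument shows.

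**Proposition 3 (Gradient flow).** Under Assumption 1, for any $\nu\ge0$ and any admissible initialization, the excess loss of gradient flow on $\mathcal L$ decays exponentially.

**Remark 2 (Relation to the existing guarantee).** Our results do not contradict Anonymous (2027). Their proof yields $W_L^\top(\hat y-y)=0$ at limit points. For a scalar output, this already forces $W_L=0$ or an exact fit. Theorem 2 describes the runs that this excludes.

**Remark 3 (Wider networks).** Choose nonnegative unit column vectors $n_l$. Replace $W_1$ by $n_2W_1$, each intermediate $W_l$ by $W_ln_{l+1}n_l^\top$, and $W_L$ by $W_Ln_L^\top$. By positive homogeneity, LIFTY follows the same trajectory. The slow runs thus exist at every width, although we prove openness only at width one.

## 6 CONCLUSION

On the chains studied here, the hypotheses of LIFTY's convergence theorem hold exactly when the labels can be interpolated. Under noise, the loss still converges, but the worst rate is a power of the $(L-4)$-fold logarithm. No general guarantee for the plain algorithm with bounded steps can be better. The result is asymptotic: the exponent depends on the run, and we do not estimate when this regime begins. Biases, mini-batches, preconditioning and weight regularization are not covered.

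## A PROOFS

Throughout, $N=u_{L-1}$ and $\delta_l=w_l^+/w_l-1$.

### A.1 REDUCED DYNAMICS

*Proof of Lemma 1.* For $x\ge0$ we have $\sigma(\chi_lx/a_l)=\chi_lx$. The forward pass is therefore $X_l=\chi_lx_l$, with $x_2=vX$ and $x_{l+1}=w_lx_l$. Write $X_l^+=\chi_lx_l^+$, and put $x_{L+1}=\hat y$ and $x_{L+1}^+=y$.

The argument of $\sigma$ in equation 1 or 2 is $\chi_l/a_l$ times $x_l+\tau_lw_l(x_{l+1}^+-x_{l+1})$. By downward induction, this vector equals

$$x_l+T_lQ_lr=(1-\Theta_l)x_l+T_lQ_ly\ge0.$$

Since it is nonnegative, it is $x_l^+$. In particular, $Q_lx_l^+=\hat y+\Theta_lr$.

The error in equation 3 is then $\chi_{l+1}e_l$, where, for $1\le l\le L$,

$$e_l=(1-\theta_l)T_{l+1}Q_{l+1}r,\qquad\|e_l\|^2=(1-\theta_l)^2T_{l+1}\Theta_{l+1}R.\tag{9}$$

Hence $\Delta w_l=\gamma a_{l+1}\langle e_l,x_l^+\rangle$ for $l\ge2$, and $\Delta v=\gamma a_2e_1X^\top$. Substituting $\langle r,Q_lx_l^+\rangle=F_l$ and $rX^\top=\bar y-Q_2v$ gives equation 5. □

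### A.2 ONE-STEP ESTIMATES

*Proof of Lemma 2.* At a regular state, $R$, $F_l$ and $\|x_l^+\|$ are bounded, and $\omega_l\le M^2\gamma(1-\theta_l)$. Also $u_L\ge M^{-2}$ and $N\ge M^{-2}/\mu_{L-1}$. Since every $\tau_l$ is bounded,

$$\Theta_{L-1}\ge c,\qquad T_{L-1}\ge c/N,\qquad T_l\le C/N\quad(2\le l<L).\tag{10}$$

Part 1 follows from equation 5 for small $\gamma$. For the output layer, note that $|\Delta\theta_L|\le C\gamma(1-\theta_L)$.

Decomposing $\bar y$ along $v$ and its orthogonal complement gives

$$(1+\delta_1)^2=(1-\omega_1pz)^2+\omega_1^2p^2D.\tag{11}$$

The vector $v^+$ is a positive multiple of $v/w_1+q\bar y$, with $q=\omega_1p/(1-\omega_1p^2)$. The component of the latter orthogonal to $\bar y$ has squared norm $D$. Thus

$$D^+=\frac{D}{1+2sq+q^2},\tag{12}$$

and $D-D^+\asymp\omega_1D$.

If $z\le0$, all $F_l$ are nonnegative, and equation 11 gives $\delta_1\ge0$. If $F_L\le0$, then $F_l\le F_L\le0$ for all $l$. In that case $pz\ge\theta_LR$ and $\omega_1p^2\le\Theta_2\le\theta_L$, so

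$$(1+\delta_1)^2-1\le\omega_1(-2\theta_LR+\theta_LR)\le0.$$

This proves part 2.

For part 3, write $F_l=\Theta_l(\nu+D)-\pi_lz$, where $\pi_l=(1-\Theta_l)p+\Theta_ls\in[1/M,M]$. Equations 5 and 11 give $\delta_l=-\omega_l\pi_lz+O(J)$ for every $l$. Also $\Delta s=(D-D^+)/(s+s^+)=O(J)$. Since $\Omega,J=O(\gamma)$, expanding $p^+=p\prod_l(1+\delta_l)$ yields

$$z^+=\Big(1-p\sum_l\omega_l\pi_l\Big)z+O(\gamma\Omega|z|)+O(J).$$

Equation 6 follows for small $\gamma$. □

We record two further estimates. For $l\ge2$, we have $\omega_l\Theta_l\le\gamma(1-\theta_l)T_l$. Therefore

$$J\le\omega_1D+C\gamma\,(1/N+1-\theta_L).\tag{13}$$

Next, let $E_l=(\Delta w_l)^2$ for $l\ge2$, and $E_1=\|\Delta v\|^2$. For every $l$,

$$\Delta u_l=2\gamma a_{l+1}(1-\theta_l)T_{l+1}F_l+E_l,\qquad0\le E_l\le C\gamma^2\|e_l\|^2,\tag{14}$$

and $(\Delta u_l)^2\le Cu_lE_l$.

### A.3 MONOTONICITY AND REGULARITY

*Proof of Proposition 1.* For $l\le L$, the derivative $U_{l-1}'$ is bounded and $|U_{l-1}''(u)|\le C(1+u)^{-2}$. Taylor's formula, with equations 9 and 14, gives

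$$\Delta U_{l-1}=2\gamma T_lF_{l-1}+O(\gamma^2T_l\Theta_lR).$$

We also have $|V_l''|\le C(V_l')^2$, and $V_l'$ changes by a bounded factor along the step. For $l=L$, this uses $|\Delta\theta_L|\le C\gamma(1-\theta_L)$. Hence

$$\Delta V_l=2\gamma T_lF_l+V_l'E_l+O\big((V_l')^2u_lE_l\big).$$

Equation 9 shows that

$$0\le V_l'E_l\le C\gamma^2T_lR,\qquad(V_l')^2u_lE_l\le C\gamma^2T_l\Theta_lR.$$

Since $F_l-F_{l-1}=(1-\theta_{l-1})\Theta_lR$, we obtain

$$\Delta I_l=-2\gamma(1-\theta_{l-1})T_l\Theta_lR-V_l'E_l+O(\gamma^2T_l\Theta_lR).$$

Both inequalities follow for small $\gamma$, because $1-\theta_{l-1}\ge1-a$ and $\Theta_l\le1$. □

*Proof of Proposition 2.* Suppose all earlier iterates are $M$-regular. We bound the current iterate by quantities that depend on neither $M$ nor $\gamma$. Choosing $M$ to exceed these bounds then closes the induction.

Let $p_0$ and $s_0>0$ be the initial values. Lemma 2 preserves the hypotheses of Lemma 1 and gives $s\ge s_0$. It also shows that $p$ does not decrease when $p\le s$. Since $F_L\le R-pz=\|y\|^2-ps$, the value $p$ does not increase when $p\ge\|y\|^2/s_0$. Thus

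$$p_-:=\min(p_0,s_0/2)\le p\le\max(p_0,2\|y\|^2/s_0).\tag{15}$$

Proposition 1 gives $I_l\le K:=\max_iI_i^{(0)}$. Choose $H\ge1$ such that $H>K+\log2$, and such that $u>K+V_l(u)$ whenever $u\ge H$ and $2\le l<L$. If $u_i\ge H$ with $i\le L-2$, then

$$V_{i+1}(u_{i+1})\ge u_i-K>V_{i+1}(u_i),$$

so $u_{i+1}\ge H$. Similarly, $u_{L-1}\ge H$ implies $\theta_L\ge1/2$.

Now fix $l\le L$. If $u_i<H$ for all $i<l$, then $Q_l\ge p_-H^{-L/2}$. Otherwise $u_l,\dots,u_{L-1}\ge1$ and $\theta_L\ge1/2$, so $Q_l\ge\sqrt{\mu_{L-1}/2}$. □

The next two proofs use only that the run stays $M$-regular with $\gamma\le\gamma_0(M)$. Their constants may depend on $\gamma$ and on the run.

### A.4 CONVERGENCE WITHOUT NOISE

*Proof of Theorem 1.* When $\nu=0$, we have $J\le\Omega D$. Let $K=C/c$, with the constants of equation 6, and put $\xi=\max(|z|-KD,0)$. Then

$$\xi^+\le(1-c\Omega)\xi+K(D-D^+),$$

so $\sum_k\Omega\xi<\infty$. Lemma 2 also gives $\sum_k\omega_1D<\infty$. Hence $\sum_k\omega_1(|z|+D)<\infty$. By equation 11, $\log u_1$ converges. It follows that $\omega_1\asymp T_2$ and $\sum_kT_2R<\infty$.

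Suppose that $u_{l-1}$ is bounded and $\sum_kT_lR<\infty$. The left inequality in equation 7 bounds $I_l$ from below, so $V_l(u_l)$ is bounded. If $l<L$, this bounds $u_l$. Then $\tau_l\ge c$, and $\sum_kT_{l+1}R<\infty$. Induction from $l=2$ to $l=L$ shows that all weights are bounded and that $1-\theta_L\ge c$. The activations are bounded by Lemma 2, so (H1) and (H3) hold.

Now $\Omega\ge\omega_1\ge c$. Equations 12 and 6 show that $D$ and $z$ decay geometrically. The weight steps are $O(\sqrt R)$, so the weights converge geometrically. Finally, (H2) holds with $\varepsilon_k=\mathcal L(W^{(k)})$, because $\mathcal F\ge0$. □

### A.5 CLASSIFICATION UNDER NOISE

*Proof of Theorem 2.* We use $R\ge\nu>0$ throughout, and take $k$ large.

**Step 1: The top hidden layer diverges.** Equations 7 and 10 give $\Delta I_L\le-c$. Since $V_L\ge-I_L$, we get $1-\theta_L\le Ce^{-ck}$.

Equation 14 gives $N\le Ck$. Hence $\Delta I_{L-1}\le-c/N\le-c/k$, and $V_{L-1}(N)\ge-I_{L-1}\to\infty$. Thus $N\to\infty$.

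**Step 2: The output norm tracks the alignment.** Monotonicity of the $I_l$ gives $u_l\le C\log N$ for $l\le L-2$. Consequently $T_l\ge c/(N(\log N)^L)$ for all $l\ge2$. On the other hand,

$$\prod_{l\le L-2}u_l=\frac{p^2}{Nu_L}\asymp\frac1N.\tag{16}$$

At each iteration, some $l\le L-2$ therefore has $u_l\le CN^{-1/L}$. Its contribution to $\Omega$ shows that

$$\Omega\ge cN^{\eta-1},\qquad\eta=\frac1{2L}.$$

In particular, $\sum_k\Omega=\infty$ and $1/N=o(\Omega)$. Equations 6 and 13 give

$$|z^+|\le(1-c\Omega)|z|+C/N+C(D-D^+).\tag{17}$$

For any $\epsilon>0$, the quantity $\xi=\max(|z|-\epsilon,0)$ eventually satisfies $\xi^+\le(1-c\Omega)\xi+C(D-D^+)$. The last term is summable, so $\xi\to0$. Hence $z\to0$.

As $D$ is monotone, $R$ has a limit $R_*\ge\nu$. For $l\ge2$, equation 5 reads

$$\Delta u_l=(2+\omega_lF_l)\,\gamma a_{l+1}(1-\theta_l)T_{l+1}F_l.\tag{18}$$

At $l=L-1$, we have $\omega_l\to0$, $\theta_l\to a$ and $F_l\to aR_*$. Therefore

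$$N\sim\frac{2\gamma a(1-a)R_*}{\mu_{L-1}}\,k.\tag{19}$$

Equation 17 now yields

$$ck^{\eta-1}|z_k|\le|z_k|-|z_{k+1}|+C/k+C(D_k-D_{k+1}).$$

Multiply by the decreasing sequence $k^{-\eta}$ and sum. This gives

$$\sum_{i\ge k}\frac{|z_i|}{i}\le Ck^{-\eta}.\tag{20}$$

**Step 3: The growth of each layer.** For $l\le L-2$, equations 10 and 14 give $\Delta u_l\ge-C|z|/k$. By equation 20, $u_l$ has a limit $u_l^*\in[0,\infty]$. Equation 11 and the bound $u_1\omega_1\le C/k$ give

$$\Delta u_1\le C|z|/k+C\omega_1D.$$

The right side is summable, so $u_1^*<\infty$. Let $j$ be the largest index at most $L-2$ with $u_j^*<\infty$, and put $m=L-2-j$.

Write $\Pi_i=\ell_0\ell_1\cdots\ell_i$. By comparison with an integral, the partial sums of $1/\Pi_i$ are asymptotic to $\ell_{i+1}$. We claim that, for $j<l<L$ and $i=L-1-l$,

$$u_l\sim\kappa_l\ell_i,\qquad T_l\sim\kappa_l'/\Pi_i,\qquad\kappa_l,\kappa_l'>0.$$

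For $l=L-1$, this follows from equation 19. Suppose it holds at $l+1$, with $l>j$. Since $u_l\to\infty$, we have $\omega_l\to0$ and $\theta_l\to\lambda_l$. Also $F_l\to R_*\prod_{l\le l'<L}\lambda_{l'}>0$. Equation 18 gives $\Delta u_l\sim\kappa_l/\Pi_{i-1}$. Summing this, and using $T_l\sim\lambda_lT_{l+1}/u_l$, proves the claim.

We next show that $u_j^*=0$. For $j=1$, this follows from equation 16. If $j\ge2$ and $u_j^*>0$, then $\omega_j\to0$ and $F_j$ has a positive limit. Equation 18 would give $\Delta u_j\ge c/\Pi_m$, and hence $u_j\to\infty$, a contradiction. This proves part 2.

The factors $\tau_2,\dots,\tau_j$ have positive limits, so

$$T_2\sim\kappa/\Pi_m\qquad\text{for some }\kappa>0.\tag{21}$$

Since $u_1$ is bounded, $\sum_k\omega_1=\infty$. Therefore $D\to0$, both $s$ and $p$ tend to one, and $R_*=\nu$.

**Step 4: The rate.** If $u_1^*=0$, summing $\Delta u_1\ge-C|z|/k$ over the tail gives $u_1\le Ck^{-\eta}$. By equation 21, $\omega_1\ge ck^{\eta/2-1}$, so $D$ decays faster than every power of $k$. If $u_1^*>0$, then $\omega_1\le C/k$. In both cases $D-D^+\le C/k$, and equation 17 becomes

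$$|z_{k+1}|\le(1-ck^{\eta-1})|z_k|+C/k.$$

This is a recursion of the type studied by Chung (1954). For large $K$, it propagates the bound $|z_k|\le Kk^{-\eta}$ from some index on, because $k^{-\eta}-(k+1)^{-\eta}\le k^{-1-\eta}$. Thus $z=O(k^{-\eta})$.

If $u_1^*=0$ or $D_0=0$, equation 4 now gives a polynomial bound on $\mathcal E_k$. Otherwise $j\ge2$, and equations 12 and 21 give

$$\log(D/D^+)\sim2\omega_1\sim\rho/\Pi_m,\qquad\rho=2\gamma a_2\kappa/u_1^*>0.$$

Summing yields $D=\ell_m^{-\rho+o(1)}$. For $m=0$, this again gives a polynomial bound. For $m\ge1$, the term $D$ dominates $z^2$, and equation 8 follows.

Finally, $\Delta\log u_l\ge-C|z|$ for every $l$. Equations 16 and 19 therefore force $\sum_{i\le k}|z_i|\ge c\log k$. Hence $\limsup k|z_k|>0$, which completes part 3.

**Step 5: The hypotheses fail.** Step 1 and equation 19 give the stated behavior of $W_L$ and $W_{L-1}$. Set $\mu_L=1$. By the proof of Lemma 1, the lifted objective just after the activation sweep equals

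$$\sum_{l=1}^L\frac{\mu_l\|e_l\|^2}{2a_{l+1}}.$$

By equation 9, the term $l=L-1$ tends to $(1-a)^2\nu/2$, and all other terms tend to zero.

Equation 3 is a gradient step on each layer's gap, whose gradient is $\|X_l^+\|_F^2$-Lipschitz. Since $\gamma\|X_l^+\|_F^2\le1$, it does not increase $\mathcal F$. As $\mathcal L\ge\nu/2$, the inequality in (H2) requires $\liminf\varepsilon_k\ge(1-(1-a)^2)\nu/2$. □

### A.6 EVERY LEVEL OCCURS

*Proof of Theorem 3.* Put $j=L-2-m$. In this proof, constants are independent of $t$ and $\gamma$, and locally uniform in $W$. The rescaling leaves $p_0$ and $s_0$ unchanged, and gives $N_0\asymp t^2$. We prove by induction that

$$u_l\ge\tfrac12u_l^{(0)}\ \ (l<L,\ l\ne j),\qquad u_l\le2u_l^{(0)}\ \ (l<j),\qquad w_L\ge w_L^{(0)}p_-/p_0.\tag{22}$$

Assume this up to the current iterate. Equation 15, the bound $s\ge s_0$ and the hypotheses of Lemma 1 propagate as in Proposition 2. We then have $Q_l\ge c$ for $l>j$, and $Q_l=p/\prod_{i<l}w_i\asymp1$ for $l\le j$. The iterates so far are thus $M$-regular, with $M$ independent of $t$. Moreover $\Theta_{j+1}\ge c$, so

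$$\omega_j\ge c\gamma,\qquad\omega_1\le C\gamma/N,\qquad\Theta_j=T_jQ_j^2\le C/N.\tag{23}$$

**Step 1: The output layer.** Let $f=F_L$. For $l<L$,

$$F_l\le f-(1-a)\theta_L\nu\le f-c_1$$

for a constant $c_1>0$. Suppose $f\le\epsilon$, where $\epsilon\le c_1/2$. Then $z>0$, since $F_1=-pz$. Also $\delta_l\le0$ for $2\le l<L$, and

$$\delta_j\le-c\gamma,\qquad\delta_L\le C\gamma\epsilon,\qquad\delta_1\le C\gamma/N.$$

Fix $\epsilon$ small and take $t$ large. Then $f\le\epsilon$ implies $\Delta p\le-c\gamma$.

As a polynomial in $(p,s,\theta_L)$,

$$f=p(s-p)+\theta_L(\|y\|^2-2ps+p^2),$$

with $\partial_pf=-s-2(1-\theta_L)z$ and $\partial_{\theta_L}f=R$. Always $|\Delta f|\le C\gamma$. If $0\le f\le\epsilon$, then $\Delta\theta_L\ge0$, $\partial_pf\le-s_0$ and $|\Delta s|\le C\gamma/N$. Hence, for large $t$ and small $\gamma$,

$$\Delta f\ge c\gamma-C\gamma/N-C\gamma^2\ge c\gamma/2.$$

It follows that $f<0$ can hold only on an initial segment of the run. This segment has length at most $C/\gamma$, because $p$ falls by $c\gamma$ at each of its steps. During it no $w_l$ increases, so $p/w_L$ does not increase. Afterwards $w_L$ does not decrease. This proves the last bound in equation 22 at the next iterate.

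After at most $C/\gamma$ further steps, $f$ stays above $\epsilon/2$. Since $1-\theta_L^+\le(1-\theta_L)(1-2\gamma\tau_Lf)$, we obtain $1-\theta_L\le Ce^{-c\gamma k}$.

**Step 2: The other layers.** Equations 6, 13 and 23 give

$$|z_{k+1}|\le(1-c\gamma)|z_k|+C\gamma\,(e^{-c\gamma k}+1/N).\tag{24}$$

As $N\ge N_0/2$, this implies $|z_k|\le Ce^{-c\gamma k}+C/N_0$, with a smaller $c$. Equation 14 gives $\Delta N\ge\gamma(c-C|z|)$. For large $t$, summation yields

$$N\ge\bar N_k:=N_0/2+c\gamma k,$$

including at the next iterate. We have $\sum_k\gamma/\bar N_k^2\le C/N_0$. Multiplying equation 24 by the decreasing sequence $1/\bar N_k$ and summing over the steps so far therefore gives

$$\sum_k\frac{\gamma|z_k|}{\bar N_k}\le\frac C{N_0}.$$

For $l\le L-2$, we have $\Delta u_l\ge-C\gamma|z|/N$. For $l<j$, equations 14 and 23 also give $\Delta u_l\le C\gamma(|z|+1/N)/N$, because $\Theta_l\le\Theta_{l+1}\le\Theta_j$. Both bounds sum to $O(1/N_0)$. For large $t$, this proves the rest of equation 22 and closes the induction.

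**Step 3: Identification of the rate.** The run is regular forever, so Section A.5 applies to it. By equation 22, layer $j$ is the only one that can tend to zero, and $u_1^*>0$. Since $D_0>0$, equation 8 holds with $m=L-2-j$. All conditions on $t$ and $\gamma$ were locally uniform in $W$. □

*Proof of Corollary 1.* Apply Theorem 3 with $m=L-4$. The rescaling maps a neighborhood of $W$ onto an open set. At a regular state, the loss is differentiable and

$$\|\nabla_{W_1}\mathcal L\|^2=a_2^2Q_2^2\|\bar y-Q_2v\|^2=2a_2^2Q_2^2\,\mathcal E\ge c\,\mathcal E.\tag{25}$$

Equation 12 shows that $\mathcal E_i>0$ for every $i$. The claim then follows from equation 8. □

### A.7 GRADIENT FLOW

*Proof of Proposition 3.* While the signs are preserved, gradient flow satisfies

$$\dot v=a_2^2Q_2(\bar y-Q_2v),\qquad\dot u_l=-2a_{l+1}^2pz\quad(1\le l\le L).$$

Thus $s$ is nondecreasing, and $\dot p$ has the sign of $s-p$. So $p$ stays between $\min(p_0,s_0)$ and $\max(p_0,1)$.

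The differences between the numbers $u_l/a_{l+1}^2$ are conserved. Since $\prod_lu_l=p^2$, every $u_l$ is bounded above and away from zero. The equation for $v$ then keeps its entries positive, so the signs are preserved for all time. Finally $Q_2\ge c$, and equation 25 gives $\dot{\mathcal E}=-\|\nabla\mathcal L\|^2\le-c\,\mathcal E$. □
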